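# Node Memory Versus State Deviation Memory: Sharp Limits of Accelerated Consensus on Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-gain consensus protocol may store past states (node memory) or past differences from neighbours (state deviation memory). We determine how far each type can accelerate consensus on the star with $N$ nodes. The lower bounds hold on every connected undirected network, with the eigenratio in place of $N$. There are three results for the star.

(i) With $M$ taps of state deviation memory, the optimal convergence time has order $2^{-M}N+\log N$. The optimal rate is found exactly when $(M-1)2^M\le N-1$.

(ii) With a fixed number $M$ of node taps, the optimal time has order $N^{1/\nu_M}$ for an integer $\nu_M$. This integer equals $\lfloor (M+3)/2\rfloor$ for $M\le10$, but $\nu_M\sim\pi\sqrt M$ as $M\to\infty$. A sharp law is also given when $M$ and $N$ grow together.

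(iii) As $N\to\infty$, state deviation memory overtakes node memory at depth $\log_2N-(1/\pi+o(1))\sqrt{\log_2N}$. It stays ahead by an unbounded factor while $M=o(\log^2N)$. For $M\ge2$, the two types together beat either one by an unbounded factor.

## I. Introduction

In average consensus, agents compute the mean of their initial values by exchanging data with neighbours. The speed depends on the ratio $\kappa$ of the largest to the smallest nonzero Laplacian eigenvalue. The best memoryless constant gain needs time of order $\kappa$ [2]. Time-varying gains can exploit spectral gaps [3] and can terminate in finite time when the spectrum is known [4]. This paper concerns constant gains and memory.

One tap of node memory reduces the time to order $\sqrt\kappa$ [5]. Sarlette [6] and Yi et al. [7] proved that more node taps do not help if only an interval containing the spectrum is known. Each also gave a numerical example in which three node taps help when more is known, and the example in [7] is a star. Pasolini et al. [8] studied state deviation memory and found its optimal rate for one tap.

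Dai, Yi and Chai [1] allowed both types of memory. They showed that deviation taps add nothing at depth one or in the worst case, and they gave a two-tap scheme with time of order $N^{1/3}$ on the star. For the combined protocol, the limit $\kappa^{1/(M+1)}$ at depth $M$ follows from Arjevani et al. [9].

The introduction of [1] asks which type of memory is better and whether combining them helps. On a known network, an answer requires the limit of each type alone. To our knowledge, these limits were known only for one deviation tap and for at most two node taps. Our contributions are as follows.

(i) For state deviation memory, we prove that the rate is at least $(\kappa-1)/(\kappa-1+2^{M+1})$. Stars with $N-1\ge(M-1)2^M$ attain this bound (Theorem 1).

(ii) For node memory, we identify the best exponent of $\kappa$ at each fixed depth (Theorem 2). Our main result is an asymptotically sharp relation between depth, time and eigenratio (Theorem 3). It shows that the exponent is asymptotic to $1/(\pi\sqrt M)$. Thus, for large $m$, about $m^2/\pi^2$ node taps are necessary and sufficient to match the exponent of $m$ combined taps on stars.

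(iii) We answer both questions of [1] for large stars and locate the depth at which the ranking of the two memories reverses (Theorem 4).

Two classical ideas enter the proofs. The first is subordination to the modular function [10]; see [11] for the role of omitted values in simultaneous stabilization. The second is that a bounded, normalized polynomial of degree $n$ can have a boundary zero of multiplicity of order $\sqrt n$, but no more. Our construction borrows the zero distribution that is extremal in such problems [12]–[14]. Filters whose length is quadratic in their order also occur in sigma-delta quantization [15].

Section II states the problem. Sections III and IV treat the two memories, and Section V compares them. Section VI gives examples, and Section VII concludes.

## II. Problem Statement

### A. Networks and protocol

Let $L$ be the Laplacian of a connected undirected weighted network, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Assume $\kappa=\lambda_N/\lambda_2>1$. The *star* has $N\ge3$ nodes and unit weights. Its nonzero eigenvalues are $1$ and $N$, so $\kappa=N$.

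For $M\ge1$, the protocol of [1] is

$$x(k+1)=x(k)+\sum_{m=0}^M(\theta_mI-\varepsilon_mL)\,x(k-m),\qquad \sum_{m=0}^M\theta_m=0,$$

with $x(-M)=\dots=x(0)$. A *node scheme* has $\varepsilon_1=\dots=\varepsilon_M=0$. A *deviation scheme* has all $\theta_m=0$. Our lower bounds allow arbitrary real gains, and our constructions have $\varepsilon_m\ge0$.

### B. Convergence rate

The mode with eigenvalue $\lambda$ has characteristic polynomial

$$p(z,\lambda)=A(z)+\lambda\sum_{m=0}^M\varepsilon_mz^{M-m},\qquad A(z)=(z-1)z^M-\sum_{m=0}^M\theta_mz^{M-m}.$$

Every real monic $A$ of degree $M+1$ with $A(1)=0$ can occur. Note that

$$\kappa\,p(z,\lambda_2)=(\kappa-1)A(z)+p(z,\lambda_N).\tag{1}$$

As in [1], the *rate* $r$ is the largest modulus of a root of $p(\cdot,\lambda_i)$ over $i\ge2$. The initialization keeps the mode $\lambda_1$ constant. For $r<1$, the *convergence time* is $T=1/\ln(1/r)$. Let $T^{\rm n}_M$, $T^{\rm d}_M$ and $T^{\rm c}_M$ be its infima over node schemes, deviation schemes and all combined schemes.

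For reference, we recall the combined case [9]. Setting $z=1$ in (1) gives $\kappa\le((1+r)/(1-r))^{M+1}$. On the star, equality holds for $p(z,1)=(z-r)^{M+1}$ and $p(z,N)=(z+r)^{M+1}$. Hence

$$T^{\rm c}_M=\frac1{2\operatorname{artanh}N^{-1/(M+1)}}\le\tfrac12N^{1/(M+1)}.\tag{2}$$

### C. The modular function

Write $\mathbb D$ for the open unit disc and $\mathbb H$ for the open right half-plane. For $q\in\mathbb D$, let

$$J(q)=16q\prod_{j\ge1}\Big(\frac{1+q^{2j}}{1-q^{2j-1}}\Big)^8 .$$

Jacobi's identities [16, Ch. 21] give

$$1+J(q)=\prod_{j\ge1}\Big(\frac{1+q^{2j-1}}{1-q^{2j-1}}\Big)^8,\qquad J(e^{-s})J(e^{-\pi^2/s})=1\quad(s\in\mathbb H).\tag{3}$$

**Lemma 1.** *Let $f$ be analytic in $\mathbb D$, omit $-1$, and vanish at $0$ and nowhere else. Then $\ln(1+|f(w)|)\le\pi^2/\ln(1/|w|)$.*

*Proof.* Nehari's theorem [10] states that such an $f$ equals $J\circ\omega$, with $\omega$ analytic and $|\omega(w)|\le|w|$. Since $J$ has nonnegative coefficients, $|f(w)|\le J(e^{-t})$, where $|w|=e^{-t}$. By (3) and convexity,

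$$\ln(1+J(e^{-t}))=8\sum_{j\ge1}\ln\coth\big((j-\tfrac12)t\big)\le8\int_0^\infty\ln\coth(ut)\,du=\frac{\pi^2}t.\qquad\blacksquare$$

## III. Optimal State Deviation Memory

**Theorem 1.** *(i) On every network, a convergent deviation scheme satisfies*

$$r\ge\frac{\kappa-1}{\kappa-1+2^{M+1}},\qquad T\ge\frac{\ln\kappa}{\pi^2}.\tag{4}$$

*(ii) On the star with $N-1\ge(M-1)2^M$, the rate $r=(N-1)/(N-1+2^{M+1})$ is attained by*

$$\varepsilon_0=\frac{1+(M+1)r}N,\qquad\varepsilon_m=\binom{M+1}{m+1}\frac{r^{m+1}}N\quad(1\le m\le M).$$

*(iii) On every star and for every $M$,*

$$\max\Big\{\frac{N-1}{2^{M+1}},\frac{\ln N}{\pi^2}\Big\}\le T^{\rm d}_M\le\max\Big\{\frac{N-1}{2^{M+1}},\log_2N\Big\}+\frac12 .$$

*Proof.* (i) Here $A(z)=(z-1)z^M$. The monic polynomial $p(\cdot,\lambda_2)$ has no root in $(r,\infty)$, so $p(r,\lambda_2)\ge0$. By (1),

$$(\kappa-1)(1-r)r^M\le p(r,\lambda_N)\le(2r)^{M+1}.$$

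This is the first bound.

The function $F(w)=p(r/w,\lambda_N)/p(r/w,\lambda_2)$ is analytic and zero-free in $\mathbb D$, with $F(0)=1$. By (1), it equals $\kappa$ exactly at $w=r$. Lemma 1 therefore applies to

$$f(w)=\kappa\Big/F\Big(\frac{r-w}{1-rw}\Big)-1 .$$

Since $f(r)=\kappa-1$, the second bound follows.

(ii) The gains give $p(z,N)=(z+r)^{M+1}$. By (1),

$$N\Big(\frac wr\Big)^{M+1}p\Big(\frac rw,1\Big)=(1-w)\Big[N-1+2^{M+1}-2^M\sum_{j=0}^M\Big(\frac{1+w}2\Big)^j\Big].$$

In $\mathbb D$ the sum has modulus less than $M+1$, so the bracket does not vanish. Thus all roots of $p(\cdot,1)$ have modulus at most $r$.

(iii) Use $1/u\le1/\ln(1+u)\le1/u+1/2$ with $u=2^{M+1}/(N-1)$. This gives the lower bound, and the upper bound whenever (ii) applies. Otherwise use only $m$ taps, where $m\ge1$ is largest with $(m-1)2^m\le N-1$. Maximality gives $(N-1)/2^{m+1}<m\le\log_2N$. $\blacksquare$

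**Remark 1.** For $M=1$, part (ii) is the rate found in [8]. At any fixed depth, the time remains linear in $N$.

## IV. Optimal Node Memory

Call a real polynomial $P$ *admissible* if $P(0)>0$ and neither $P(w)$ nor $P(w)+w$ vanishes in $\mathbb D$. Put $f_P(w)=w/P(w)$. This function satisfies the hypotheses of Lemma 1.

**Lemma 2.** *(i) If a node scheme has rate $r<1$ on a network, then $f_P(r)=\kappa-1$ for some admissible $P$ of degree at most $M+1$. In particular, $T^{\rm n}_M\ge\pi^{-2}\ln\kappa$.*

*(ii) If $P$ is admissible of degree at most $M+1$ and $f_P(r)\ge N-1$ for some $r\in(0,1)$, then the star has a node scheme with rate at most $r$.*

*Proof.* (i) We have $\varepsilon_0\lambda_2=p(1,\lambda_2)>0$. Set

$$P(w)=\frac r{\varepsilon_0(\lambda_N-\lambda_2)}\Big(\frac wr\Big)^{M+1}p\Big(\frac rw,\lambda_2\Big).$$

Replacing $p(\cdot,\lambda_2)$ by $p(\cdot,\lambda_N)$ gives $P(w)+w$. So $P$ is admissible, and $P(r)=r/(\kappa-1)$. The last assertion is Lemma 1.

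(ii) Suppose $0<\alpha<\beta$ and $f_P(r)=\beta/\alpha-1$. Then

$$p(z,\lambda)=\frac{z^{M+1}}{P(0)}\Big[P\Big(\frac rz\Big)+\frac{\lambda-\alpha}{\beta-\alpha}\,\frac rz\Big]\tag{5}$$

is monic and satisfies $p(1,0)=0$. It defines a node scheme whose roots at $\lambda=\alpha,\beta$ have modulus at most $r$. Decrease $r$ until $f_P(r)=N-1$, and take $(\alpha,\beta)=(1,N)$. $\blacksquare$

### A. Fixed memory depth

Let $\nu_M$ be the largest multiplicity of $w=1$ as a zero of an admissible polynomial of degree at most $M+1$. Since $(1-w)^2/4$ is admissible, $\nu_M\ge2$.

**Theorem 2.** *(i) There are constants $c_M,C_M>0$ such that $T^{\rm n}_M\ge c_M(\kappa-1)^{1/\nu_M}-1$ on every network, and $T^{\rm n}_M\le C_MN^{1/\nu_M}$ on the star.*

*(ii) We have $\nu_M\le\lfloor(M+3)/2\rfloor$, with equality for $M\le10$.*

*Proof.* (i) For the upper bound, apply Lemma 2(ii) to a polynomial attaining $\nu_M$. For the lower bound, note that $1/(1-r)\le T+1$. It therefore suffices to bound $f_P(r)(1-r)^{\nu_M}$ uniformly over $r\in(0,1)$ and admissible $P$ of degree at most $M+1$.

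Suppose this quantity tends to infinity along $(P_j,r_j)$. Choose $w_j\in(0,r_j)$ with $f_{P_j}(w_j)=1$. By Lemma 1, we may assume $w_j\to w_*\in(0,1]$. Put

$$\delta_j=1-w_j,\qquad R_j(s)=P_j(1-\delta_js).$$

Then $R_j(1)=w_j$, and $R_j$ has no zero in $|s-1|<1$. Its coefficients are therefore bounded, and we may assume $R_j\to R$ with $R(1)=w_*$. Let $l\ge0$ be the order of $R$ at $0$. We claim that $l\le\nu_M$.

If $w_*<1$, then $P_j$ converges to a polynomial that is admissible by Hurwitz's theorem. This gives the claim.

If $w_*=1$, then $R+1=\lim(R_j(s)+1-\delta_js)$ has no zero in $\mathbb H$. Suppose $l\ge3$. Then $R+1=\prod(1+a_is)$, where $\operatorname{Re}a_i\ge0$ and $\sum a_i=\sum a_i^2=0$. The first sum forces every $a_i$ to be imaginary, and the second then forces $a_i=0$. This contradicts $R(1)=1$, so $l\le2\le\nu_M$.

Now let $s_j=(1-r_j)/\delta_j\in(0,1)$. Exactly $l$ zeros of $R_j$ tend to $0$, each at distance at least $s_j$ from $s_j$. The others stay away from $[0,1]$. Hence

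$$P_j(r_j)=R_j(s_j)\ge cs_j^l\ge c(1-r_j)^{\nu_M}$$

for some $c>0$, a contradiction.

(ii) Let $P$ attain $\nu_M$, and put $Q(w)=P(w)+w$. The polynomial

$$(1+s)^{M+1}Q\Big(\frac{1-s}{1+s}\Big)=(1-s)(1+s)^M+O(s^{\nu_M})$$

equals $1$ at $0$ and has no zero in $\mathbb H$. Its coefficients are thus nonnegative. For $j=\lfloor(M+3)/2\rfloor$, the coefficient of $s^j$ in $(1-s)(1+s)^M$ is $\binom Mj-\binom M{j-1}<0$. Hence $\nu_M\le j$.

For equality, let $P_\nu$ be the multiple of $\int_w^1(u-w)(1-u^2)^{\nu-2}du$ with $P_\nu'(0)=-1/2$. It has degree $2\nu-2$. Its second derivative is even, so $P_\nu(w)+w=P_\nu(-w)$. Explicitly,

$$\begin{aligned}
P_2&=(1-w)^2/4,\\
P_3&=(1-w)^3(3+w)/16,\\
P_4&=(1-w)^4(5+4w+w^2)/32,\\
P_5&=(1-w)^5(35+47w+25w^2+5w^3)/256,\\
P_6&=(1-w)^6(63+122w+102w^2+42w^3+7w^4)/512 .
\end{aligned}$$

It remains to check that the cofactors have no zero in $\overline{\mathbb D}$. The Schur–Cohn reduction, which preserves this property, gives

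$$(35,47,25,5)\to(15,19,8),$$
$$(63,122,102,42,7)\to(35,66,51,16)\to(323,498,243).$$

Both final triples, and $(5,4,1)$, satisfy Jury's conditions $|a_2|<a_0$ and $|a_1|<a_0+a_2$. So $P_2,\dots,P_6$ are admissible. $\blacksquare$

### B. Large memory depth

The linear growth in Theorem 2(ii) does not continue. The true growth is described by

$$\Lambda_M(T)=\int_0^T\frac{2\pi^2\,d\tau}{1+\sqrt{1+4\pi^2\tau^2/M}}=\pi\sqrt M\Big(\xi-\tanh\frac\xi2\Big),\qquad\sinh\xi=\frac{2\pi T}{\sqrt M}.\tag{6}$$

Equivalently, $\Lambda_M(T)=\sqrt M\,\Phi(\sqrt M/T)$, where

$$\Phi(x)=\frac12\int_x^\infty\Big(\sqrt{1+4\pi^2/u^2}-1\Big)du .$$

Note that $\Phi(x)\sim\pi^2/x$ as $x\to\infty$, and $\Phi(x)=\pi\ln(1/x)+O(1)$ as $x\to0$.

The next lemma solves the limiting extremal problem behind the lower bound. Lemmas 4 and 5 give the matching construction.

**Lemma 3.** *Let $U$ be analytic in $\mathbb H$ and real on $(0,\infty)$. Suppose $\operatorname{Re}U\ge0$ and $\operatorname{Re}U'\le1/2$ in $\mathbb H$, and $U(x)\le\pi^2/x$ for $x>0$. Then, for $x>0$,*

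$$\tfrac12-U'(x)\le\tfrac12\sqrt{1+4\pi^2/x^2},\qquad U(x)\le\Phi(x).$$

*Proof.* The Herglotz representation gives $U(s)=\int(s+iy)^{-1}d\mu(y)$, with $\mu\ge0$ of mass at most $\pi^2$. Fix $x>0$. Let $R(s)=\sqrt{s^2+4\pi^2}$, with positive real part in $\mathbb H$, and put $a=R(x)$. Consider

$$\Psi(s)=\frac{s\,(sR(s)-xa)}{s^2-x^2}-s .$$

This function is analytic in $\mathbb H$ and continuous on its closure. At infinity, $\Psi(s)=m/s+O(s^{-3})$ with $m=(a-x)^2/2$. On the imaginary axis,

$$\Psi(iy)=\psi(y)+i\Big(\chi(y)-y+\frac{xay}{x^2+y^2}\Big),$$

where

$$\psi(y)=\frac{y^2\sqrt{(4\pi^2-y^2)_+}}{x^2+y^2},\qquad\chi(y)=\frac{y|y|\sqrt{(y^2-4\pi^2)_+}}{x^2+y^2}.$$

The function $\psi$ is even and nonnegative, and $\chi$ is nondecreasing.

Poisson's formula gives $\Psi(s)=\pi^{-1}\int\psi(y)(s+iy)^{-1}dy$, so $\pi^{-1}\int\psi=m$. For $\delta>0$, Fubini's theorem yields

$$\int\operatorname{Re}\Psi'(\delta+iy)\,d\mu(y)=\frac1\pi\int\psi(y)\operatorname{Re}U'(\delta+iy)\,dy\le\frac m2 .\tag{7}$$

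Next, $\Xi(s)=\Psi(s)+s+xa/(s+x)$ has $\operatorname{Im}\Xi(iy)=\chi(y)$. For $h>0$, the bounded harmonic function $\operatorname{Im}[\Xi(s+ih)-\Xi(s)]$ is nonnegative on the boundary, hence in $\mathbb H$. Thus $\operatorname{Re}\Xi'\ge0$, that is,

$$\operatorname{Re}\Psi'(s)\ge-1+xa\operatorname{Re}(s+x)^{-2}.$$

Insert this in (7) and let $\delta\to0$. Since $\pi^2=(a^2-x^2)/4$,

$$-xa\,U'(x)\le\pi^2+\frac m2=\frac{a(a-x)}2 .$$

This is the first inequality. Integrating the bound on $-U'$ from $x$ to infinity gives the second. $\blacksquare$

In the next two lemmas, fix $\gamma>0$ and $\sigma$ with $\gamma^2<\sigma<\pi^2$. Put $S(w)=\exp(-\sigma w/(1-w))$. "Away from $1$" means uniformly on compact subsets of $\overline{\mathbb D}\setminus\{1\}$.

**Lemma 4.** *For large $n$, put $\nu=\lceil\gamma\sqrt n\rceil$ and $b=\nu/n$. There is a real polynomial $E_n$ of degree $n$ with $E_n(0)=1$, whose only zero in $\overline{\mathbb D}$ is $1$, of multiplicity $\nu$, and which has the following properties. The constant $C$ is independent of $n$ and $T$.*

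*(a) $|E_n|\le C$ on $\overline{\mathbb D}$, and $E_n\to S$ away from $1$.*

*(b) For all $T>0$,*

$$-\ln E_n(e^{-1/T})\ge\int_0^T\frac{2nb^2\,d\tau}{1+\sqrt{1+4b^2\tau^2}}-C.$$

*Proof.* The function $4w/(1-w)^2$ omits $(-\infty,-1]$ in $\mathbb D$. Hence

$$K(w)=\sqrt{1+4b^2w/(1-w)^2}$$

has positive real part there. The Herglotz measure of $nK$ has mass $n$. It consists of an atom of mass $\nu$ at $1$ and the density

$$v(\varphi)=\frac n{2\pi}\sqrt{\big(1-b^2/\sin^2(\varphi/2)\big)_+},\qquad0<\varphi<2\pi .$$

Let $V(\varphi)=\int_0^\varphi v$, and define $\varphi_j$ by $V(\varphi_j)=j-\frac12$ for $1\le j\le n-\nu$. With $h=(\sigma-\gamma^2)/\nu$ and $\rho=e^{-h}$, set

$$E_n(w)=(1-w)^\nu\prod_j(1-\rho we^{-i\varphi_j}).$$

This polynomial is real, because the $\varphi_j$ are symmetric about $\pi$. Define

$$W(w)=\nu\log(1-w)+\int_0^{2\pi}\log(1-we^{-i\varphi})\,v(\varphi)\,d\varphi .$$

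Then $wW'=\frac n2(1-K)$. Define $e_n$ by

$$\log E_n(w)=\nu\log\frac{1-w}{1-\rho w}+W(\rho w)+e_n(w).\tag{8}$$

We treat the three terms in turn.

*First term.* Its real part is at most $\nu h=\sigma-\gamma^2$, since $|1-w|\le|\rho^{-1}-w|$. Away from $1$, it tends to $-(\sigma-\gamma^2)w/(1-w)$.

*Second term.* We have

$$W'(w)=-\frac{2nb^2}{(1-w)^2(1+K(w))},\qquad W(0)=0.$$

So $W(\rho w)\to-\gamma^2w/(1-w)$ away from $1$. In the upper half-disc, the angular derivative of $\operatorname{Re}W$ is $\frac n2\operatorname{Im}K\ge0$. Consequently $\operatorname{Re}W(w)\le W(-|w|)\le2nb^2=O(1)$.

*Third term.* Put $g(\varphi)=\log(1-\rho we^{-i\varphi})$ and $B(u)=u-\lfloor u+\frac12\rfloor$. Integration by parts gives

$$e_n(w)=\sum_jg(\varphi_j)-\int g\,dV=\int_0^{2\pi}g'(\varphi)B(V(\varphi))\,d\varphi .$$

Uniformly on $\overline{\mathbb D}$, we have $\sup|g'|\le1/(1-\rho)$ and $\int|g''|\le2\pi/(1-\rho^2)$. Both bounds are $O(\sqrt n)$.

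On the interval where $\sin(\varphi/2)\ge2b$, the density $v$ is unimodal and at least $n/8$. So $1/v$ has supremum and total variation $O(1/n)$ there. Integrate by parts again, using a bounded primitive of $B$. This interval contributes $O(n^{-1/2})$.

The remaining angles lie within $O(n^{-1/2})$ of $0$ or $2\pi$. They contribute $O(1)$ on $\overline{\mathbb D}$, and $O(n^{-1/2})$ away from $1$, where $g'$ is bounded at those angles. Thus $e_n$ is bounded and tends to $0$ away from $1$. This proves (a).

For (b), let $t=1/T$. By (8),

$$-\ln E_n(e^{-t})=\int_t^{t+h}\frac{\nu\,du}{e^u-1}+\frac n2\int_{t+h}^\infty\Big(\sqrt{1+\frac{b^2}{\sinh^2(u/2)}}-1\Big)du+O(1).$$

Let $q(u)=\frac n2(\sqrt{1+4b^2/u^2}-1)$, so that $q(u)\le\nu/u$. The first integrand is at least $q(u)-\nu/2$. The second, including its factor $n/2$, is at least

$$q(u)-\frac{nb^2}4\Big(\frac4{u^2}-\frac1{\sinh^2(u/2)}\Big).$$

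The last bracket is positive and integrable on $(0,\infty)$. Hence $-\ln E_n(e^{-t})\ge\int_t^\infty q-O(1)$. Substituting $u=1/\tau$ gives (b). $\blacksquare$

**Lemma 5.** *There is a real polynomial $G$, with no zero in $\overline{\mathbb D}$, such that $GE_n$ is admissible for all large $n$.*

*Proof.* On $\overline{\mathbb D}\setminus\{1\}$ we have

$$\operatorname{Re}\frac w{1-w}\ge-\frac12,\qquad\operatorname{Re}\frac w{\sqrt{1-w}}\ge\frac1{\sqrt{2|1-w|}}-\sqrt2 .$$

Since $\sigma<\pi^2$, we can fix $\delta>0$ so small that

$$Z(w)=\frac\sigma{\pi^2}\frac w{1-w}+\frac{\delta w}{\sqrt{1-w}}$$

has real part greater than $-1/2$. Also $\operatorname{Re}Z\to+\infty$ as $w\to1$, and $Z(w)/w$ has positive real part. Thus $\omega=Z/(1+Z)$ has modulus less than $1$, and its only zero is a simple zero at $0$.

Set $Y(w)=w/J(\omega(w))$. Then $Y(0)>0$, and neither $Y$ nor $Y+w=Y\cdot(1+J(\omega))$ vanishes on $\overline{\mathbb D}\setminus\{1\}$.

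Near $w=1$, write $\omega=e^{-s}$ with $s=\log(1+1/Z)$, so that $1/s=Z+O(1)$. By (3),

$$Y=wJ(e^{-\pi^2/s})=O(|e^{-\pi^2Z}|).$$

Therefore both $Y$ and $G_0=Y/S$ tend to $0$ as $w\to1$. They extend continuously to $\overline{\mathbb D}$, and $m=\min_{\overline{\mathbb D}}|Y+w|$ is positive.

Since $G_0(1)=0$, Lemma 4(a) shows that $G_0E_n\to Y$ uniformly on all of $\overline{\mathbb D}$. Take $G$ to be a long Taylor section of $G_0(aw)$, with $a<1$ close to $1$. Then $G$ has no zero in $\overline{\mathbb D}$, $G(0)>0$, and $|G-G_0|<m/(2C)$. Hence $|GE_n+w|\ge m/2-o(1)$ on $\overline{\mathbb D}$. $\blacksquare$

**Theorem 3.** *For every $\eta\in(0,1)$ there is $n_0$ such that the following hold for all $M\ge n_0$.*

*(i) On every network, $\ln(\kappa-1)\le(1+\eta)\Lambda_M(T^{\rm n}_M)$.*

*(ii) On every star with $N\ge n_0$, $\ln N\ge(1-\eta)\Lambda_M(T^{\rm n}_M)$.*

*In particular, $\nu_M/\sqrt M\to\pi$.*

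*Proof.* (i) For an admissible $P$ of degree at most $M+1$, define

$$U(s)=M^{-1/2}\log f_P\big(e^{-s/\sqrt M}\big),\qquad s\in\mathbb H,$$

with the branch that is real on $(0,\infty)$. It has three properties.

- $\operatorname{Re}U(s)\le\pi^2/\operatorname{Re}s$, by Lemma 1.
- $U$ omits the odd multiples of $\pi i/\sqrt M$, because $f_P\ne-1$.
- $H=\frac12-U'$ has positive real part. Indeed, $U'=(wP'/P-1)/M$ at $w=e^{-s/\sqrt M}$, and each zero of $P$ contributes less than $1/2$ to $\operatorname{Re}(wP'/P)$.

Suppose (i) fails for arbitrarily large $M$. By Lemma 2, there are $M_j\to\infty$, corresponding functions $U_j$, and points $x_j>0$ with

$$U_j(x_j)>(1+\eta)\Phi(x_j).\tag{9}$$

We pass to subsequences freely.

*Claim.* If $U_j(y_j)\ge0$ and $y_j\to y\in(0,\infty)$, then a subsequence of $U_j$ converges locally uniformly to a function satisfying the hypotheses of Lemma 3.

The first property and the bound at $y_j$ make the family locally bounded. Let $U$ be a limit. Only $\operatorname{Re}U\ge0$ needs proof. If $U$ is constant, it is zero. Otherwise, suppose $U$ takes a value on the imaginary axis. By Rouché's theorem, $U_j(\mathbb H)$ contains a fixed disc about that value for large $j$. This contradicts the second property. So $\operatorname{Re}U$ has constant sign, and $U(y)\ge0$ proves the claim.

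Assume $x_j\to x\in[0,\infty]$. If $x=\infty$, then (9) contradicts $U_j(x_j)\le\pi^2/x_j$. If $0<x<\infty$, it contradicts the claim and Lemma 3.

Let $x=0$. Fix $y>0$ with $\frac12\sqrt{y^2+4\pi^2}<(1+\eta/2)\pi$. For large $j$ we find $y_j\in(x_j,y]$ such that

$$U_j(y_j)=O(1),\qquad y_jH_j(y_j)\le(1+\eta/2)\pi.\tag{10}$$

If $U_j(y)\ge0$ along a subsequence, take $y_j=y$ and apply the claim and Lemma 3. Otherwise choose $y_j\in(x_j,y)$ with $U_j(y_j)=0$. In the disc $|s-y_j|<y_j$, the function $\exp(\sqrt{M_j}\,U_j)$ omits $0$ and $-1$, and it equals $1$ at the centre. Landau's theorem bounds the radius times the derivative at the centre by an absolute constant. So $y_j|U_j'(y_j)|=O(M_j^{-1/2})$, and (10) holds again.

The Schwarz–Pick lemma gives $|H_j'(u)|\le H_j(u)/u$ for $u>0$, so $uH_j(u)$ is nondecreasing. Hence

$$U_j(x_j)\le U_j(y_j)+\int_{x_j}^{y_j}H_j(u)\,du\le(1+\eta/2)\pi\ln(1/x_j)+O(1).$$

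This contradicts (9).

(ii) Choose $\gamma<\pi$ with $(\gamma/\pi)^2>1-\eta$, and choose $\sigma\in(\gamma^2,\pi^2)$. Take $G$ from Lemma 5, and put $P=GE_n$ with $n=M+1-\deg G$. For large $M$, this polynomial is admissible, $nb^2\ge\gamma^2$ and $b^2\le\pi^2/M$. Lemma 4(b) gives

$$\ln f_P(e^{-1/T})\ge(\gamma/\pi)^2\Lambda_M(T)-C'\qquad(T\ge1),$$

with $C'$ independent of $M$ and $T$. Choose $T$ so that the right side equals $\ln N$. Since $\Lambda_M(T)\le\pi^2T$, we have $T\ge1$ for large $N$. Lemma 2(ii) gives $T^{\rm n}_M\le T$, and (ii) follows.

Finally, fix $M\ge n_0$ and let $N\to\infty$ on the star. Then $\Lambda_M(T)\sim\pi\sqrt M\ln T$, and Theorem 2 gives $\ln N\sim\nu_M\ln T^{\rm n}_M$. Thus $|\nu_M/(\pi\sqrt M)-1|\le\eta$. $\blacksquare$

At fixed depth, the constructions extend beyond stars.

**Corollary 1.** *Let $P$ be admissible of degree at most $M+1$, with $1$ as its only zero in $\overline{\mathbb D}$, of multiplicity $\nu\ge2$. For each $\Delta\ge1$ there is $C=C(P,\Delta)$ with the following property. Every network with $\lambda_{N-1}\le\Delta\lambda_2$ and $\kappa\ge C$ has a node scheme with rate at most $1-\kappa^{-1/\nu}/C$. The roots of $A(z)/(z-1)$ obey the same bound.*

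*Proof.* Use (5) with $\alpha=\Delta\lambda_2$ and $\beta=\lambda_N$. As $\kappa\to\infty$, $1-r$ has order $\kappa^{-1/\nu}$. For $0\le\lambda\le\alpha$, the nonzero roots are $z=r/w$, where

$$P(w)/w=(1-\lambda/\alpha)P(r)/r .$$

All solutions in a fixed disc slightly larger than $\mathbb D$ tend to $1$, uniformly in $\lambda$. Near $1$, write $P(w)/w=\phi(w)^\nu$ with $\phi$ conformal. These solutions satisfy $\phi(w)=\zeta\phi(r)$ with $\zeta^\nu=1-\lambda/\alpha$. Therefore

$$|z|=1-(1-\operatorname{Re}\zeta+o(1))(1-r).$$

For $\lambda\ge\lambda_2$, we have $|\zeta|\le(1-1/\Delta)^{1/\nu}<1$. For $\lambda=0$, the value $\zeta=1$ gives the simple root $z=1$, and all others have $\operatorname{Re}\zeta\le\cos(2\pi/\nu)$. $\blacksquare$

**Remark 2.** The corollary applies to $P_2,\dots,P_6$ and to $GE_n$. It covers wheels, and more generally a hub joined to all nodes of a bounded-degree unweighted graph.

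**Remark 3.** The rate in [7] also counts the roots of $A(z)/(z-1)$. All our lower bounds remain valid for that definition, and Corollary 1 covers it at fixed depth. When $M$ grows with $N$, the node-memory upper bounds are proved only for the definition of [1].

## V. Comparison of the Memory Schemes

**Theorem 4.** *Consider the star as $N\to\infty$, with $M=M(N)\ge1$. Put $\ell=\log_2N$ and fix $\eta\in(0,1)$.*

*(i) If $M\le\ell-(1+\eta)\sqrt\ell/\pi$, then $T^{\rm n}_M/T^{\rm d}_M\to0$.*

*(ii) If $M\ge\ell-(1-\eta)\sqrt\ell/\pi$ and $M=o(\ell^2)$, then $T^{\rm d}_M/T^{\rm n}_M\to0$.*

*(iii) If $M\ge\eta\ell^2$, then both $T^{\rm n}_M$ and $T^{\rm d}_M$ have order $\ell$.*

*(iv) If $M\ge2$, then $T^{\rm c}_M/\min\{T^{\rm n}_M,T^{\rm d}_M\}\to0$.*

*Proof.* If $M\to\infty$, Theorem 3 and (6) give

$$T^{\rm n}_M=\frac{\sqrt M}{2\pi}\sinh\xi,\qquad\xi-\tanh\frac\xi2\sim\frac{\ln N}{\pi\sqrt M}.\tag{11}$$

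If also $M=o(\ell^2)$, then $\xi\to\infty$, and

$$T^{\rm n}_M=\sqrt M\,N^{(1+o(1))/(\pi\sqrt M)},\qquad T^{\rm n}_M/\ell\to\infty.\tag{12}$$

We use Theorem 1(iii) for $T^{\rm d}_M$ and split into subsequences as needed.

(i) If $M\le\ell/3$, then $T^{\rm n}_M\le T^{\rm n}_1=O(\sqrt N)$, while $T^{\rm d}_M\ge N^{2/3}/4$. Otherwise,

$$\log_2T^{\rm n}_M\sim\frac{\ell}{\pi\sqrt M}\le\frac{\sqrt{3\ell}}{\pi},\qquad\log_2T^{\rm d}_M\ge\ell-M-2.$$

This settles the case $\ell-M\ge\sqrt\ell$. In the remaining case $M\sim\ell$, so $\log_2T^{\rm n}_M\sim\sqrt\ell/\pi$, and the hypothesis gives the result.

(ii) If $M\le\ell$, then $\log_2T^{\rm n}_M\sim\sqrt\ell/\pi$, while $\log_2T^{\rm d}_M\le(1-\eta)\sqrt\ell/\pi+O(1)$. If $M>\ell$, then $T^{\rm d}_M\le\ell+1/2$, and (12) applies.

(iii) Here $\xi$ is bounded in (11), so $T^{\rm n}_M$ has the order of $\sqrt M\,\xi$, which is the order of $\ell$. Theorem 1(iii) gives the same for $T^{\rm d}_M$.

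(iv) If $M\ge\ell/2$, then $T^{\rm c}_M\le2$ by (2), and the other two times are at least $\pi^{-2}\ln N$. Let $M<\ell/2$. Then $T^{\rm d}_M\ge\sqrt N/4$, while $T^{\rm c}_M\le N^{1/3}$. For node memory with $M$ constant, use Theorem 2 and $\nu_M<M+1$. For $M\to\infty$, compare (2) with (12). $\blacksquare$

## VI. Numerical Examples

**Example 1.** On the star, $P_3$ gives the three-tap node scheme

$$\varepsilon_0=\frac{16r}{3(N-1)},\qquad(\theta_0,\theta_1,\theta_2,\theta_3)=\Big(2r^2-\frac{r^4}3,\,-2r^2,\,0,\,\frac{r^4}3\Big),$$

whose rate solves

$$\Big(\frac{1+r}{1-r}\Big)^3\frac{3-r}{3+r}=N.$$

For $N=9$ we get $r\approx0.3881$, and the gains agree up to rounding with those in [7, Example 1]. That example therefore belongs to a family with time of order $N^{1/3}$. By Theorem 2, this order is optimal for three or four node taps.

**Example 2.** Table I lists the optimal times on large stars at several depths.

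**Table I.** Order of the optimal convergence time on the star.

| Depth $M$ | Node memory | Deviation memory | Both |
|---|---|---|---|
| $1$ | $N^{1/2}$ | $N$ | $N^{1/2}$ |
| $2$ | $N^{1/2}$ | $N$ | $N^{1/3}$ |
| $3$ | $N^{1/3}$ | $N$ | $N^{1/4}$ |
| $9$ | $N^{1/6}$ | $N$ | $N^{1/10}$ |
| $\lceil\log_2N\rceil$ | $2^{(1/\pi+o(1))\sqrt{\log_2N}}$ | $\log N$ | $1$ |
| $\lceil\log_2^2N\rceil$ | $\log N$ | $\log N$ | $1/\log\log N$ |

## VII. Conclusion

We have proved lower bounds for each type of memory on every connected undirected network and matched them on stars. There, each deviation tap roughly halves the convergence time until it reaches order $\log N$. Node taps lower the exponent of $N$, but only to about $1/(\pi\sqrt M)$, against $1/(M+1)$ for the combined protocol. As a result, the ranking of the two memories reverses just below depth $\log_2N$. The exact values of $\nu_M$ for $M>10$ are not determined here.
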